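\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On the Self-Symmetric Outputs of Polar Codes for Symmetric Channels with Positive Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output of a polar bit channel is self-symmetric if both inputs give it the same probability, so that the successive cancellation decoder faces an exact tie. The probability of a tie is known to polarize, leaving a limiting fraction $\tau(W)$ of tied bit channels. We study this fraction for symmetric binary-input channels $W$ with finitely many outputs, positive transition probabilities and capacity $I(W)>0$. At block length $N=2^n$, with the previous bits supplied correctly, the expected number of ties is shown to be $\tau(W)N-n^{(1+o(1))\sqrt{n/2}}$. It follows that $0<\tau(W)<1-I(W)$: among the nearly useless bit channels, a positive fraction are almost always tied and a positive fraction are almost never tied. For binary symmetric channels, $\tau$ is discontinuous at a dense set of algebraic crossover probabilities, which we characterize, and is continuous elsewhere.
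\end{abstract}

\section{Introduction}

The polar codes of Ar{\i}kan \cite{arikan} reach the capacity of a symmetric binary-input discrete memoryless channel (B-DMC) $W$ by turning $N=2^n$ copies of it into bit channels $W_N^{(i)}$, most of which are nearly perfect or nearly useless. The bit channels have very large output alphabets, and construction methods approximate them \cite{talvardy}. Many of their outputs are nevertheless equivalent. Wang and Li \cite{wangli} counted the classes of received vectors with equal transition probabilities for certain bit channels. A large permutation group of polar codes was found in \cite{bardet}, and the average number of outputs sharing a likelihood ratio was bounded in \cite{jiao}.

The count in \cite{wangli} rests on a division of the alphabet into the self-symmetric symbols $\mathrm{SELF}(\mathcal Y)$ and the symbols $\mathrm{SYMM}(\mathcal Y)$ that come in conjugate pairs. Self-symmetric outputs arise even for the binary symmetric channel (BSC), which has none of its own. We ask how much probability they carry. This is the probability $e(W_N^{(i)})$ of an exact tie at the $i$th decision of the successive cancellation decoder, given the correct previous bits. The closest earlier work is by Alsan \cite[Lemma 1]{alsan1}, \cite[Proposition 5]{alsan2}, who proved that the tie probability is a submartingale under polarization and converges to $0$ or $1$. Thus a limiting fraction $\tau(W)$ of the bit channels is tied. For an erasure channel, $\tau(W)=1-I(W)$. We know of no earlier result that decides whether this holds for other channels, or that gives the rate at which the average tie probability converges.

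In this paper, $W$ has finitely many outputs, positive transition probabilities and positive capacity. We prove that
\begin{equation}\label{eq:main}
\sum_{i=1}^N e\bigl(W_N^{(i)}\bigr)=\tau(W)N-n^{(1+o(1))\sqrt{n/2}} .
\end{equation}
The correction exceeds every power of $\log N$ but is $N^{o(1)}$, and the leading term of its exponent does not depend on $W$. From (\ref{eq:main}) we deduce $0<\tau(W)<1-I(W)$, so the bit channels polarize into three types. For the BSC we determine exactly where $\tau$ is discontinuous in the crossover probability, and show that this set is dense.

The proof uses the bound of Evertse, Schlickewei and Schmidt on unit equations \cite{ess} and the weak polynomial Freiman--Ruzsa theorem \cite{ggmt}. The idea of combining results of these two kinds comes from work on the sum-product problem \cite{chang,mudgal}. We also use the familiar device of applying Erd\H{o}s's inequality \cite{erdos} at several separated scales. Polarization paths were analyzed through their runs in \cite{hassani}.

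Throughout, $\log$ has base $2$ and $h$ is the binary entropy function. Measures are nonnegative and finitely supported, and a law is a measure of mass one. We write $|g|$ for the mass of $g$, and $\|g\|_2$ and $\|g\|_\infty$ for the norms of its vector of atoms. A law $w$ \emph{contains} a law $\rho$ with weight $\gamma$ if $w\ge\gamma\rho$.

Section \ref{sec:setup} gives the recursions for ties. Section \ref{sec:char} restricts the bit channels at which new ties can be likely. Section \ref{sec:count} proves (\ref{eq:main}), and Section \ref{sec:bsc} treats the BSC. Section \ref{sec:con} concludes, and two lemmas are proved in the Appendix.

\section{Self-Symmetric Outputs of the Bit Channels}\label{sec:setup}

We call a symmetric B-DMC \emph{regular} if $\mathcal Y$ is finite, all $W(y|x)$ are positive, and $I(W)>0$. The bit channels of a regular channel are regular. A symbol with $W(y|0)=W(y|1)$ is taken to be its own conjugate.

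Let $L=\ln\bigl(W(Y|0)/W(Y|1)\bigr)$ be the log-likelihood ratio (LLR) under input $0$. Define
\[
e=\Pr(L=0)=\Pr\bigl(Y\in\mathrm{SELF}(\mathcal Y)\bigr),\qquad m=1-e .
\]
In the language of \cite{wangli}, $e(W_N^{(i)})$ is the probability that the received vector $\mathbf y$ is probability equivalent on bit channel $i$ to $\mathbf g_i\cdot\mathbf y$, where $\mathbf g_i$ is row $i$ of the generator matrix $G_N$ and the zero word is sent.

Let $w$ be the law of $|L|$ given $L\ne0$, and put $\alpha=\|w\|_\infty$. Write $T(x)=\tanh(x/2)$. Given $|L|=x>0$, the sign of $L$ is positive with probability $(1+T(x))/2$. If $L'$ is an independent copy of $L$, the LLRs of $W^+$ and $W^-$ are $L+L'$ and $L\boxplus L'$, where $T(x\boxplus a)=T(x)T(a)$ \cite{arikan}.

For measures $g,g'$ on $(0,\infty)$, let $g*g'$ and $g\boxplus g'$ be the images of their product under $+$ and $\boxplus$. Define a symmetric bilinear map by
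\[
B(\delta_x,\delta_a)=\frac{1+T(x)T(a)}2\,\delta_{x+a}+\frac{1-T(x)T(a)}2\,\delta_{|x-a|},
\]
where mass at $0$ is discarded. Then
\begin{equation}\label{eq:Bmass}
B(g,g')\ge\tfrac12\,g*g',\qquad |B(g,g')|\ge(|g|-\|g\|_\infty)\,|g'| .
\end{equation}
For both norms we also have
\begin{equation}\label{eq:Bnorm}
\|g\boxplus g'\|\le\|g\|\,|g'|,\qquad \|B(g,g')\|\le\|g\|\,|g'| .
\end{equation}
The first bound holds because $x\mapsto x\boxplus a$ is injective. For the second, it suffices that $B(\cdot,\delta_a)$ is doubly substochastic. A point $z\le a$ receives at most two coefficients, each at most $1/2$. A point $z>a$ receives the total $1+T(a)(T(z-a)-T(z+a))/2\le1$.

A new tie is created when two nonzero LLRs cancel. This has probability
\begin{equation}\label{eq:c}
c=m^2\kappa,\qquad\text{where}\quad \kappa=\frac12\sum_x w(x)^2\bigl(1-T(x)^2\bigr)\le\frac12\|w\|_2^2\le\frac\alpha2 .
\end{equation}
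With $w^\oplus=B(w,w)/(1-\kappa)$, the two transforms act as follows:
\begin{equation}\label{eq:rec}
\begin{aligned}
m^-&=m^2, & w^-&=w\boxplus w,\\
m^+&=2em+m^2(1-\kappa),\qquad & w^+&=(1-\pi)w+\pi w^\oplus .
\end{aligned}
\end{equation}
Here $\pi=m^2(1-\kappa)/m^+$, and $0\le\kappa\le1/2$ gives
\begin{equation}\label{eq:pi}
m/4\le\pi\le m .
\end{equation}

The bit channels of length $N$ are the channels $W^s$ with $s\in\{+,-\}^n$, where $s_1$ is applied first. By (\ref{eq:rec}), $e^++e^-=2e+c$. Hence $\tau_n=2^{-n}\sum_s e(W^s)$ increases to a limit $\tau(W)$. Since $e$ tends to $0$ or $1$ along almost every path \cite{alsan1}, this limit is the fraction of tied bit channels. Summing the increments gives
\begin{equation}\label{eq:D}
D_n:=N(\tau-\tau_n)=\sum_{j\ge0}2^{-j-1}\Sigma_{n+j},\qquad
\Sigma_n:=\sum_{s\in\{+,-\}^n}c(W^s).
\end{equation}

\section{Characterization of the Paths That Create Ties}\label{sec:char}

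In this section $n$ is large and a path $s\in\{+,-\}^n$ is fixed. A subscript $t\in\{0,\dots,n\}$ refers to the channel $W^{s_1\cdots s_t}$, and the step at time $t$ is $s_{t+1}$. Let $\lambda_t=-\log m_t$, and let $r_t$ be the number of minus signs in $s_{t+1},\dots,s_n$. A run is a maximal block of equal signs. Put
\[
R=\lceil n^{0.02}\rceil,\qquad S=R^3 .
\]
The first three lemmas show how minus steps amplify a small part of $w_t$.

\begin{lemma}\label{lem:take}
If $w_t$ contains $\rho$ with weight $\gamma>0$ and $\|\rho\|_\infty\le\beta\le1/(2n)$, then for $u\ge t$,
\[
\alpha_u\le2\beta+(1-\gamma)^{2^{r_t-r_u}} .
\]
\end{lemma}
\begin{IEEEproof}
We follow a decomposition $w=g+b$ with $\|g\|_\infty\le\beta|g|$, starting from $g=\gamma\rho$. At a minus step take $g^-=g\boxplus(w+b)$ and $b^-=b\boxplus b$. This preserves $\beta$ and squares $|b|$. At a plus step take
\[
g^+=(1-\pi)g+\frac{\pi B(g,w+b)}{1-\kappa},\qquad
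b^+=(1-\pi)b+\frac{\pi B(b,b)}{1-\kappa}.
\]
By (\ref{eq:Bmass}), $|B(g,w+b)|\ge(1-\beta)|g|(1+|b|)\ge|g||b|$, while $|B(b,b)|\le|b|^2$. These two masses add up to $1-\kappa$, so $|b^+|\le|b|$. By (\ref{eq:Bnorm}), we may replace $\beta$ by $\beta/(1-\beta)$. Thus $1/\beta$ falls by at most one per step, and $\beta$ at most doubles over the whole path.
\end{IEEEproof}

Let $\mathcal F$ consist of the finite compositions of the maps $x\mapsto x+a$ and $x\mapsto x\boxplus a$ with $a>0$, including the identity. A \emph{descendant} of a law $\rho$ is a mixture of images of $\rho$ under maps in $\mathcal F$.

\begin{lemma}\label{lem:prop}
If $w_t$ contains $\rho$ with weight $\gamma$, then for $u\ge t$ the law $w_u$ contains a descendant of $\rho$ with weight $\frac12\min(2^{r_t-r_u}\gamma,1/n)$.
\end{lemma}
\begin{IEEEproof}
If $w\ge g$, then $w^-\ge g\boxplus(2w-g)$ and $w^\oplus\ge\frac12\,g*(2w-g)$. Before each step, lower the current weight to $1/n$ if it is larger. A minus step then multiplies it by at least $2(1-\frac1{2n})$, and a plus step by at least $1-\frac1{2n}$. Finally, $(1-\frac1{2n})^n\ge\frac12$.
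\end{IEEEproof}

\begin{lemma}\label{lem:spread}
If $\alpha_t\le1-n^{-3}$ and $r_t-r_u\ge S$, then $\alpha_u\le2^{-R}$.
\end{lemma}
\begin{IEEEproof}
Call a law $M$-flat if it is a mixture of uniform laws on $M$-point sets. Descendants of such a law are $M$-flat. Since
\[
w_t\ge\sum_{x\ne x'}w_t(x)w_t(x')\,\frac{\delta_x+\delta_{x'}}2,
\]
$w_t$ contains a $2$-flat law with weight $1-\|w_t\|_2^2\ge n^{-3}$. By Lemma \ref{lem:prop}, weight $1/(2n)$ is available at all times after $O(\log n)$ minus steps.

If $X,X'$ have $M$ points each, then $X\boxplus X'$ has at least $2M-1$ points, because $\ln T$ turns it into a real sumset. Each point has probability at least $M^{-2}$ under uniform inputs. One minus step therefore turns an $M$-flat law of weight $1/(2n)$ into a $(2M-1)$-flat law of weight $1/(4n^2M)$. Lemma \ref{lem:prop} restores the weight $1/(2n)$ within $O(\log(nM))$ further minus steps.

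After $R+2$ rounds we have $M>2^{R+2}$. Lemma \ref{lem:take} then gives $\alpha_u\le2^{-R}$ at all times after $O(\log n)$ more minus steps. The total number used is $O(R^2)\le S$.
\end{IEEEproof}

To obtain much smaller atoms we measure multiplicative structure. Let
\[
\sigma_d(g)=\sup g\{x:T(x)\in a\Gamma\},
\]
where the supremum is over $a>0$ and multiplicative groups $\Gamma\subset(0,\infty)$ of rank at most $d$. The next two lemmas are proved in the Appendix. Their constant $C$ is absolute.

\begin{lemma}\label{lem:ess}
For every law $w$ on $(0,\infty)$ and $d\ge0$, we have $\sigma_d(w^\oplus)\le2^{C(d+1)}\|w\|_\infty^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:pfr}
If $K\ge2$ and $\|w\boxplus w\|_2^2\ge\|w\|_2^2/K$, then $\sigma_{C\log K}(w)\ge K^{-C}$.
\end{lemma}

A plus step adds two nonzero LLRs with conditional probability about $2^{-\lambda_t}$, and the remaining minus steps amplify this by about $2^{r_t}$. The following theorem shows that, unless $c(W^s)$ is negligible, the product of these factors can be very large in only a few runs.

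\begin{theorem}\label{thm:char}
Let $W$ be regular with $|L|\le L_0$, and let $n$ be sufficiently large in terms of $L_0$. Suppose that $s$ has $A\ge n^{0.49}$ runs and that $c(W^s)\ge n^{-2A}$. Put $\Delta=\lceil An^{-0.01}\rceil$, and call a plus step at time $t$ \emph{early} if $\lambda_t\le r_t-4\Delta$. Then fewer than $n^{0.1}$ runs contain an early step.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:c}), the hypothesis gives
\begin{equation}\label{eq:hyp}
\alpha_n\ge\|w_n\|_2^2\ge n^{-2A}.
\end{equation}

\emph{Step 1: plus steps after the law has spread.} We claim that if $s_{t+1}=+$ and $\alpha_u\le2^{-R}$ for all $u\ge t$, then
\begin{equation}\label{eq:late}
\lambda_t>r_t-2\Delta .
\end{equation}
Suppose not. Then $r_t\ge2\Delta$, and $\pi_t\ge2^{2\Delta-r_t-2}$ by (\ref{eq:pi}). Take $d=\eta R$, with an absolute constant $\eta>0$ so small that Lemma \ref{lem:ess} gives $\sigma_d(w_u^\oplus)\le2^{-R/3}$ for all $u\ge t$.

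The property $\sigma_d(g)\le2^{-R/3}|g|$ is preserved by positive linear combinations and by $g\mapsto g\boxplus g'$. By (\ref{eq:rec}), for $u>t$ we can therefore write $w_u=g+b$, where $g$ has this property and
\[
|b|\le(1-\pi_t)^{2^{r_t-r_u}}\le\exp\bigl(-2^{2\Delta-r_u-2}\bigr).
\]
Hence $\sigma_d(w_u)\le2^{-R/4}$ whenever $r_u\le\Delta$.

Apply Lemma \ref{lem:pfr} with $K=2^{\eta'R}$, for a small absolute constant $\eta'>0$. It shows that each of the last $\Delta$ minus steps divides $\|w\|_2^2$ by at least $K$. By (\ref{eq:Bnorm}), each plus step after time $t$ multiplies $\|w\|_2$ by at most $(1-2^{-R})^{-1}$. Thus $\|w_n\|_2^2\le2\cdot2^{-\eta'R\Delta}$. Since $R\Delta\ge An^{0.01}$, this contradicts (\ref{eq:hyp}).

\emph{Step 2: plus steps while one atom dominates.} Suppose the theorem fails, and choose the time of one early step in each of at least $n^{0.1}$ runs. These times have distinct values of $r_t$. Let $\theta$ be the first time with $\alpha_\theta\le1-n^{-3}$, or $n+1$ if there is none, and put $t^*=\theta-1$. By Lemma \ref{lem:spread} and (\ref{eq:late}), a chosen time $t\ge\theta$ has $r_\theta-r_t<S$. So all but at most $S+1$ chosen times are less than $t^*$.

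For $t\le t^*$, the law $w_t$ has an atom $z_t$ of mass greater than $1-n^{-3}$. Let $t<t^*$. A minus step gives $z_{t+1}=z_t\boxplus z_t$. A plus step gives
\begin{equation}\label{eq:two}
w_{t+1}(z_t)\ge(1-\pi_t)/2,\qquad w_{t+1}(2z_t)\ge\pi_t/4,
\end{equation}
so $z_{t+1}\in\{z_t,2z_t\}$.

Only the first plus step can double $z_t$. To see this, put $\kappa_0=(1-T(2L_0)^2)/4$. Up to the first plus step we have $z_t\le L_0$. Whenever $z_t\le2L_0$ we have $\kappa_t\ge\kappa_0$, so a plus step produces
\[
e_{t+1}=e_t^2+(1-e_t)^2\kappa_t\ge\kappa_0/2 .
\]
Minus steps neither decrease $e_t$ nor increase $z_t$. If $e_t\ge\kappa_0/2$, then $1-\pi_t\ge e_t>2n^{-3}$, and (\ref{eq:two}) forces $z_{t+1}=z_t$ and $\pi_t<4n^{-3}$. By induction, these conclusions hold at every plus step before $t^*$ other than the first, and $z_t\le2L_0$ throughout.

Write $y_t=T(z_t)$. Discard the first $R$ chosen times, and keep $2q$ of the others, $t_1<\dots<t_{2q}<t^*$, where $q=\lceil n^{0.09}\rceil$. Each minus step squares $y_t$. Hence the numbers $\epsilon_j=y_{t_j}^2$ satisfy
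\begin{equation}\label{eq:eps}
\epsilon_1\le T(2L_0)^{2^R}\le2^{-10n},\qquad \epsilon_{j+1}\le\epsilon_j^2 .
\end{equation}

By (\ref{eq:two}), the step at $t_j$ puts mass at least $2^{4\Delta-r_{t_j}-4}$ on the point $x$ with $T(x)=2y_{t_j}/(1+\epsilon_j)$. At later times $t\le t^*$, follow the point with $T(x)=2y_t/(1+\epsilon_j)$, which differs from $z_t$. A minus step multiplies its mass by at least $2(1-n^{-3})$, and a plus step by at least $1-4n^{-3}$. So at time $t^*$ each of the points $x_j$ defined by
\[
T(x_j)=\frac{2y_{t^*}}{1+\epsilon_j},\qquad 1\le j\le2q,
\]
has mass at least $\gamma=2^{4\Delta-r_{t^*}-5}$. In particular, $w_{t^*}$ contains the uniform law $\rho$ on these points with weight $\gamma$. Since $\gamma<n^{-3}$, we have $r_{t^*}>4\Delta$. Thus $\theta\le n$ and $r_\theta\ge4\Delta$.

\emph{Step 3: many copies of $\rho$ are combined.} Let $u$ be the first time with $r_u=r_\theta-S$, and $v$ the first time with $r_v=3\Delta$. As $S=o(\Delta)$, we have $u<v$. By Lemma \ref{lem:spread}, (\ref{eq:late}) and (\ref{eq:pi}), every plus step at a time $t\ge u$ has $\pi_t\le2^{2\Delta-r_t}$. Keeping only the term $(1-\pi)w$ at these steps gives
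\[
w_v\ge\Bigl(1-\sum_t\pi_t2^{r_t-3\Delta}\Bigr)w_u^{\boxplus M}\ge\tfrac12\,w_u^{\boxplus M},\qquad M=2^{r_u-3\Delta},
\]
where the sum is over the plus steps with $u\le t<v$.

By Lemma \ref{lem:prop}, $w_u$ contains a descendant $\rho'$ of $\rho$ with weight $\gamma'=\frac12\min(2^{4\Delta-r_u-5},1/n)$. Put $k=2^{\lceil\Delta/2\rceil}$. Then $M\gamma'\ge2^{\Delta-S}/(64n)\ge4k$. By Chebyshev's inequality, with probability at least $1/2$ at least $k$ of $M$ independent samples from $w_u$ come from $\rho'$. Therefore, for some law $\rho''$,
\begin{equation}\label{eq:many}
w_v\ge\tfrac14\,(\rho')^{\boxplus k}\boxplus\rho'' .
\end{equation}

\emph{Step 4: separation of scales.} In the coordinate $y=T(x)$, a map in $\mathcal F$ has the form $(a_1y+a_2)/(a_3y+a_4)$, with nonnegative coefficients and positive determinant. Let $G$ be the same map in the coordinate $\ln y$. With $f_1=a_1y/(a_1y+a_2)$ and $f_2=a_3y/(a_3y+a_4)$, we have
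\[
G'=f_1-f_2>0,\qquad G''=(f_1-f_2)(1-f_1-f_2),
\]
so $|G''|\le G'$. The points $\xi_j=\ln T(x_j)$ lie in an interval of length $\epsilon_1$, on which $G'$ varies by a factor less than $2$. Moreover, $\xi_{2i}-\xi_{2i-1}\in[\epsilon_{2i-1}/2,\epsilon_{2i-1}]$. By (\ref{eq:eps}), any two of the $q$ gaps $G(\xi_{2i})-G(\xi_{2i-1})$ differ by a factor greater than $2^{5n}$.

Sample from $\rho'$ by choosing the map, then one of the $q$ pairs, and then a member of that pair. In the coordinate $\ln T$, a sample from $(\rho')^{\boxplus k}$ is then
\[
\sum_{i=1}^k(b_i+\zeta_i\omega_i).
\]
Here the pairs $(b_i,\omega_i)$ are independent, $\omega_i>0$ is the chosen gap, and the $\zeta_i$ are fair bits independent of each other and of these pairs.

Call two gaps close if their ratio lies in $[2^{-2n},2^{2n}]$. For $i\ne i'$, the gaps $\omega_i$ and $\omega_{i'}$ are close with probability at most $1/q$. With probability at least $1/2$, there are therefore at most $4k^2/q$ ordered close pairs, including those with $i=i'$. Fix any choice of the $(b_i,\omega_i)$ with this property.

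Sort the gaps and cut them into consecutive blocks of size $J=\lceil3k/\sqrt q\rceil$. There are at least $\sqrt q/4$ full blocks. The extreme gaps of a full block are not close, since $J^2>4k^2/q$. Retain the first, third, fifth, \dots\ full blocks, and condition on all bits outside them. Since $k\le2^n$, every gap in a retained block exceeds the sum of all gaps in the lower retained blocks.

Erd\H{o}s's inequality \cite{erdos} states that if $J$ numbers are all at least $\omega>0$, a uniformly random subset sum lies in a given interval of length less than $\omega$ with probability at most $J^{-1/2}$. Expose the retained blocks from the top down. For the total to take a prescribed value, each block sum must fall in such an interval, determined by the blocks already exposed. This has probability at most
\[
J^{-\sqrt q/16}\le2^{-\Delta\sqrt q/48}=:\beta .
\]

By (\ref{eq:many}), $w_v$ contains with weight $1/8$ a law whose atoms are at most $\beta$. Lemma \ref{lem:take} gives $\alpha_n\le2\beta+(7/8)^{2^{3\Delta}}$. Since $\Delta\sqrt q\ge An^{0.035}$ and $\Delta\ge n^{0.48}$, this contradicts (\ref{eq:hyp}).
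\end{IEEEproof}

\section{Evaluation of the Number of Ties}\label{sec:count}

\subsection{The Second-Order Term}

Theorem \ref{thm:char} leaves few paths that can contribute to (\ref{eq:D}). We count them, and then construct a family of matching size.

\begin{theorem}\label{thm:main}
For every regular channel $W$,
\[
D_n=\tau(W)N-\sum_{i=1}^Ne\bigl(W_N^{(i)}\bigr)=n^{(1+o(1))\sqrt{n/2}} .
\]
For each $L_0$, the upper bound is uniform over the regular channels with $|L|\le L_0$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} At most $n^A$ paths have $A$ runs. So the paths with $c(W^s)<n^{-2A}$ contribute at most $1$ to $\Sigma_n$, and those with $A<n^{0.49}$ contribute $n^{o(\sqrt n)}$. Theorem \ref{thm:char} applies to every other path.

In such a path, call a minus run ordinary if it directly follows a plus run with no early step. At most $n^{0.1}+1$ minus runs are not ordinary. Let $U$ be the number of steps in ordinary runs. By (\ref{eq:rec}), a minus step doubles $\lambda$ and a plus step lowers it by at most $1$. Consequently each of these $U$ steps has $\lambda_t\ge r_t-4\Delta-1$. Their values of $r_t$ are distinct positive integers. Since $m_n^2\ge c(W^s)\ge n^{-2A}$,
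\[
A\log n\ge\lambda_n\ge\sum_{t:\,s_{t+1}=-}\lambda_t-n\ge\tfrac12\max(U-4\Delta-1,0)^2-n .
\]
Thus
\[
U\le4\Delta+1+\sqrt{2n+2A\log n}.
\]
We also have $A\le2U+2n^{0.1}+3$. The quantities $\Delta$, $n^{0.1}$ and $\sqrt{A\log n}$ are all $o(A)$, so $A=O(\sqrt n)$. It follows that $U\le U_0$ for an integer $U_0=(1+o(1))\sqrt{2n}$ independent of the path.

A path is determined by the positions of these $U$ steps and the endpoints of its other minus runs. The number of possibilities is at most
\[
(3n/U_0)^{U_0}\,n^{O(n^{0.1})}=n^{(1+o(1))\sqrt{n/2}} .
\]
As $c\le1$, this bounds $\Sigma_n$. For fixed $\varepsilon>0$, the ratio of consecutive values of $n^{(1+\varepsilon)\sqrt{n/2}}$ tends to $1$, so (\ref{eq:D}) gives the same bound for $D_n$. The channel entered only through $L_0$.

\emph{Lower bound.} Fix $\varepsilon\in(0,1)$. Constants may now depend on $W$ and $\varepsilon$. Put
\[
r=\lfloor(1-\varepsilon)\sqrt{2n}\rfloor,\qquad H=\Bigl\lceil\frac{n-r^2/2}{3r}\Bigr\rceil=\Theta(\sqrt n).
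\]
Consider the integer sequences $a_1,\dots,a_r\in[2H,4H]$ with sum $3Hr$. This is the central, and hence most frequent, value of the sum. The number of sequences is therefore at least $(2H+1)^r/(2Hr+1)=n^{(1+o(1))r/2}$.

For each sequence we build a path. It starts with one plus step, giving $V=W^+$ with $0<m(V)<1$. From then on we keep a counter $\ell$, which starts at $-\log m(V)$, doubles at a minus step and falls by $1$ at a plus step. By (\ref{eq:rec}), $m\le2^{-\ell}$ at all times.

First apply the fewest minus steps that bring the counter to a value $\ell_0\ge r+4H$. This takes $O(\log n)$ steps, and $\ell_0=O(\sqrt n)$. Then, for $j=1,\dots,r$, apply a block consisting of one minus step and enough plus steps to reach a value $\ell_j$ with
\[
\lfloor\ell_j\rfloor=r-j+a_j .
\]
This is possible because $2\ell_{j-1}\ge r-j+4H$. Different sequences give different paths. The blocks have total length
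\[
r+\sum_{j=1}^r(2\ell_{j-1}-\ell_j)=r+2(\ell_0-\ell_r)+\sum_{j=1}^r\ell_j ,
\]
so the length of the path lies between $n$ and $n+O(\sqrt n)$.

Let $w_V$ be the law $w$ of $V$. We have $m^+w^+\ge2e\,mw$ and $m^-w^-=(mw)\boxplus(mw)$. Along the path, therefore,
\[
mw\ge P\,2^{-\ell}\,w_V^{\boxplus M},
\]
where $P=M=1$ at $V$. A minus step squares $P$ and doubles $M$, and a plus step multiplies $P$ by $1-2^{-\ell}$. A plus step in block $j$ has $\ell\ge r-j+2H$ and is followed by $r-j$ minus steps. So at the end $P\ge1-2n2^{-2H}\ge1/2$.

At the end we also have $\ell=O(\sqrt n)$ and $M=2^{O(\sqrt n)}$. If $w_V$ has $\nu$ atoms, then $w_V^{\boxplus M}$ has at most $(M+1)^\nu$ atoms. None lies beyond the largest point of the support of $w_V$, so $1-T(x)^2$ is bounded below on them. By (\ref{eq:c}) and the Cauchy--Schwarz inequality, $c(W^s)\ge2^{-O(\sqrt n)}$.

Each of our paths thus contributes at least $2^{-O(\sqrt n)}$ to (\ref{eq:D}). Hence $D_n\ge n^{(1-\varepsilon-o(1))\sqrt{n/2}}$, and $\varepsilon$ was arbitrary.
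\end{IEEEproof}

\subsection{Three Types of Bit Channels}

\begin{corollary}\label{cor:three}
If $W$ is regular, then $e(W)<\tau(W)<1-I(W)$. For each $\delta\in(0,1/2)$, the bit channels satisfying
\[
\text{(i) } I>1-\delta,\qquad \text{(ii) } e>1-\delta,\qquad \text{(iii) } I<\delta\text{ and }e<\delta
\]
have the positive limiting fractions $I(W)$, $\tau(W)$ and $1-I(W)-\tau(W)$, respectively.
\end{corollary}
\begin{IEEEproof}
We have $\tau\ge\tau_1=e(W)+c(W)/2>e(W)$. Put $f=1-I-e$. The inequality $h(p)\ge4p(1-p)$ gives
\[
f=m\sum_xw(x)\,h\Bigl(\frac{1-T(x)}2\Bigr)\ge m\sum_xw(x)\bigl(1-T(x)^2\bigr)\ge2c>0 .
\]
Since $I^++I^-=2I$, we get $f^++f^-=2f-c\ge\frac32f$. Therefore
\[
\bigl(1-I(W)-\tau(W)\bigr)N+D_n=\sum_sf(W^s)\ge(3/2)^nf(W).
\]
By Theorem \ref{thm:main}, $D_n=2^{o(n)}$, so the coefficient of $N$ is positive. The fractions follow because $I$ and $e$ both polarize \cite{arikan,alsan1} and $I+e\le1$.
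\end{IEEEproof}

\section{Results for Binary Symmetric Channels}\label{sec:bsc}

Let $W$ be the BSC with crossover probability $p\in(0,1/2)$, and write $\tau(p)$ and $\tau_n(p)$ for the corresponding quantities. Fix a bit channel and a received vector, with the previous bits equal to zero. As a function of $p$, the LLR is the logarithm of a rational function with rational coefficients.

Call a tie \emph{universal} if this LLR function vanishes identically, and \emph{accidental} otherwise. Let $e^*$ be the probability of a universal tie, and let $\tau_n^*(p)$ be its average over the bit channels. Both are polynomials in $p$. Let $\mathcal E$ be the set of $p\in(0,1/2)$ at which some bit channel, of some length, has an accidental tie.

\begin{theorem}\label{thm:bsc}
The limit $\tau^*(p)=\lim_n\tau_n^*(p)$ exists and is continuous on $(0,1/2]$. Moreover:
\begin{enumerate}
\item For every $p\in(0,1/2]$, $\tau(p')\to\tau^*(p)$ as $p'\to p$ with $p'\ne p$.
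\item $\tau=\tau^*$ outside $\mathcal E$, and $\tau>\tau^*$ on $\mathcal E$. Thus $\mathcal E$ is exactly the set of discontinuities of $\tau$ in $(0,1/2)$.
\item $\mathcal E$ consists of algebraic numbers and is dense in $(0,1/2)$.
\item $\tau^*(1/2)<1$, whereas $\tau^*(p)=h(p)-O(p)$ as $p\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix $p_0\in(0,1/2)$. By Theorem \ref{thm:main} there is a sequence $\delta_n=2^{-n+o(n)}$ such that $0\le\tau-\tau_n\le\delta_n$ on $[p_0,1/2)$. For each $n$, we have $\tau_n=\tau_n^*$ except at finitely many points. By continuity, $0\le\tau_{n'}^*-\tau_n^*\le\delta_n$ on all of $[p_0,1/2]$ for $n'\ge n$. So $\tau_n^*$ converges uniformly there, and $0\le\tau^*-\tau_n^*\le\delta_n$. Also $|\tau-\tau^*|\le\delta_n$ outside a finite subset of this interval, which proves 1).

For 2), equality outside $\mathcal E$ is immediate. Let $p\in\mathcal E$, take $p_0\le p$, and put $a=e-e^*$. A minus step gives
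\[
a^-=(1-e^*)^2-(1-e)^2=a(2-2e^*-a).
\]
At a plus step, a universal tie and an accidental tie add to an accidental tie. So do two accidental ties, unless their LLR functions are negatives of each other. Two independent, identically distributed nonzero functions are negatives of each other with probability at most $1/2$. Hence $a^+\ge2e^*a+a^2/2$, and
\[
a^++a^-\ge2a-a^2/2\ge\tfrac32a .
\]
Some bit channel has $a>0$. So there is $\eta>0$ such that, for all large $n$,
\[
\tau(p)\ge\tau_n(p)\ge\tau_n^*(p)+\eta(3/4)^n\ge\tau^*(p)-\delta_n+\eta(3/4)^n>\tau^*(p).
\]

For 3), each point of $\mathcal E$ is a root of a nonzero rational polynomial. To prove density, put $x=\ln((1-p)/p)$. The LLR functions of $W^{++-}$ include $0$, $\pm u$ and $\pm v$, where
\[
u=(2x)\boxplus(2x)=\ln\cosh2x,\qquad v=(4x)\boxplus(4x)=\ln\cosh4x .
\]
The analytic function $v/u$ tends to $4$ as $x\to0$ and to $2$ as $x\to\infty$. It is therefore nonconstant, and takes a positive rational value $j/k$ in every interval. After enough further plus steps, $kv-ju$ is an LLR function. It vanishes at the chosen point but not identically.

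For 4), $c\le m/2$ gives $m^++m^-\ge\frac32m$. Hence $\tau\le1-(3/4)^n+\delta_n$ on $[p_0,1/2)$. Fixing a large $n$ and using 1) gives $\tau^*(1/2)<1$.

Finally, $j-1$ minus steps followed by one plus step produce the tie probability
\[
\frac{1-(1-2p)^{2^j}}2\ge2^jp-(2^jp)^2 .
\]
These prefixes describe disjoint sets of paths, of probabilities $2^{-j}$. Since $e$ is a submartingale, summing over $1\le j\le\log(1/p)$ yields
\[
p\log(1/p)-3p\le\tau(p)\le h(p)=p\log(1/p)+O(p).
\]
By 1), the same bounds hold for $\tau^*$.
\end{IEEEproof}

As an example, $v=3u$ when $\cosh2x=(1+\sqrt5)/2$. This gives a discontinuity at $p\approx0.370$.

The function $\tau^*$ also has a meaning in randomness extraction. Apply $G_N$ to $N$ independent bits of unknown bias $p\in(0,1/2)$, as in source polarization \cite{source}. The conditional LLR of the $i$th transformed bit given the earlier ones is, up to sign, the LLR of $W_N^{(i)}$ at the source word. Output that bit whenever there is a universal tie. Each output is then exactly fair given the past, and for $N=2$ this is von Neumann's procedure \cite{neumann}. The expected number of outputs per source bit tends to $\tau^*(p)$. By Corollary \ref{cor:three} this is strictly less than $h(p)$, the rate approached by Peres's iteration \cite{peres}. By Theorem \ref{thm:bsc}, the ratio of the two rates tends to one as $p\to0$.

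\section{Conclusion}\label{sec:con}

For symmetric B-DMCs with finitely many outputs, positive transition probabilities and positive capacity, we have found the order of the logarithm of the second term in the expected number of self-symmetric outputs, including its constant. The estimate separates the nearly useless bit channels into two types of positive density and locates the discontinuities of $\tau$ for the BSC. The estimate is asymptotic, and its proof requires very large $n$. We have not obtained a closed form for $\tau$, and channels with zero transition probabilities are not covered.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:ess}]
We use \cite[Theorem 1.1]{ess} with three unknowns: for nonzero $a_1,a_2,a_3$, the equation $a_1x_1+a_2x_2+a_3x_3=1$ has at most $\exp(18^9(r+1))$ solutions with no vanishing subsum in a subgroup of $(\mathbb C^*)^3$ of rank $r$.

Given a coset $a\Gamma$, let $\Gamma'$ be generated by $\Gamma$, $a$ and $-1$. Its rank is at most $d+1$. Let $E=\{z\in\mathbb R:T(z)\in\Gamma'\}$. Fix $z'\ne0$ and put $b=T(z')$. If $z$ and $z+z'$ belong to $E$, the addition formula shows that $u=T(z)$ and $v=T(z+z')$ satisfy
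\[
v/b-u/b+uv=1 .
\]
The two-term subsums are $(v-u)/b$, $v(1+ub)/b$ and $u(vb-1)/b$. None vanishes, because $u\ne v$ and $0<|u|,|v|,|b|<1$. So there are at most $Z=\exp(18^9(3d+4))$ such $z$.

Let $X,X',X''$ be independent samples from $w$, with signs attached as in Section \ref{sec:setup}. Their atoms are at most $\alpha=\|w\|_\infty$. The Cauchy--Schwarz inequality gives
\[
\Pr(X+X'\in E)^2\le\Pr(X+X'\in E,\ X+X''\in E)\le\alpha+Z\alpha .
\]
The first term accounts for $X'=X''$, and the second follows by conditioning on distinct values of $X'$ and $X''$. Dividing $\Pr(X+X'\in E)$ by $1-\kappa\ge1/2$ yields $\sigma_d(w^\oplus)\le2\sqrt{(1+Z)\alpha}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:pfr}]
For a finite set $X\subset\mathbb R$, let $E(X)$ count the solutions of $x_1+x_2=x_3+x_4$ in $X$. We use two results, for $K'\ge2$.
\begin{itemize}
\item The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{taovu}: if $E(X)\ge|X|^3/K'$, then some $X'\subset X$ has $|X'|\ge(K')^{-O(1)}|X|$ and $|X'+X'|\le(K')^{O(1)}|X'|$.
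\item The weak polynomial Freiman--Ruzsa theorem \cite[Theorem 1.3]{ggmt}: if $X'\subset\mathbb Z^D$ is finite and $|X'+X'|\le K'|X'|$, then some subset of size at least $(K')^{-O(1)}|X'|$ has affine dimension $O(\log K')$.
\end{itemize}
All constants are absolute. The second result applies to real sets, with dimension over $\mathbb Q$, because a finitely generated subgroup of $\mathbb R$ is free.

Let $\mu$ be the image of $w$ under $\ln T$. Put $Q=\|\mu\|_2^2$ and $\Lambda=8\sqrt K$. Write $\mu=\mu_1+\mu_2+\mu_3$, where $\mu_1$ carries the atoms larger than $\Lambda Q$ and $\mu_3$ those smaller than $Q/\Lambda^2$. Then $|\mu_1|\le1/\Lambda$ and $\|\mu_3\|_2\le\sqrt Q/\Lambda$. By Young's inequality,
\[
\|\mu*\mu-\mu_2*\mu_2\|_2=\|(\mu_1+\mu_3)*(\mu+\mu_2)\|_2\le4\sqrt Q/\Lambda=\tfrac12\sqrt{Q/K}.
\]
Hence $\|\mu_2*\mu_2\|_2^2\ge Q/(4K)$. The support $X$ of $\mu_2$ therefore satisfies
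\[
|X|\le\Lambda^2/Q,\qquad E(X)\ge\frac{Q}{4K(\Lambda Q)^4}\ge K^{-O(1)}Q^{-3}.
\]
It follows that $E(X)\ge K^{-O(1)}|X|^3$. Since $E(X)\le|X|^3$, also $|X|\ge K^{-O(1)}/Q$.

The two quoted results now give at least $K^{-O(1)}/Q$ points of $X$ in a coset of a group of rank $O(\log K)$. Each has mass at least $Q/\Lambda^2$, so this coset has mass at least $K^{-O(1)}$.
\end{IEEEproof}

\end{document}
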